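# A Fifth-Root Law for Optimal Reinforcement Learning in High-Dimensional Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hennig described optimal reinforcement learning under Gaussian process beliefs, to first order, by an infinite-dimensional differential equation. This paper asks how much any controller can gain in that model. The system is fully actuated and pays a quadratic control cost. Its loss is a centred Gaussian process, isotropic square exponential in space, sampled with fixed noise at Poisson rate $\lambda\to\infty$. For a static loss in dimension $D\gg\lambda^{2/5}$, the Bayes-optimal gain is asymptotic to a constant times $\lambda^{1/5}$, and a scalar control problem gives the constant. No learner has a larger leading term, in any dimension. If the loss has an additional Matérn factor of smoothness $\nu$ in time, the optimal exponent in high dimension is $0$ for $\nu\le 1/2$, rises as $(2\nu-1)/(2\nu+1)$, and equals $1/5$ from $\nu=3/4$ on.

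## 1 Introduction – What Optimal Learning Is Worth

A physical learner has to move in order to learn, and it pays for moving. Hennig [1] modelled this with a Gaussian process loss, Poisson samples taken at the current state, and a quadratic control cost. He derived a first-order Hamilton-Jacobi-Bellman equation on the space of beliefs, projected it onto finitely many functionals, and asked for better solution methods. Any such method is limited by the exact Bayes-optimal value. Here I determine the leading behaviour of that value, at the prior, for fast sampling in many dimensions.

Later work has developed approximate dual control [2] and regret upper bounds for control with Gaussian process models [3, 4]. Lower bounds are known for static and time-varying Gaussian process optimization [5, 6, 7], and the effect of sampling frequency has been studied [8]. In those optimization results the dimension is fixed and queries move for free. The same freedom of movement is assumed in [9], which treats domains too large to search. Ramesh et al. [10] charge for movement and give upper bounds. None of these works determines the value considered here.

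In a separate line of work, local methods were found to do well on high-dimensional Gaussian functions [11], and first-order methods were shown to progress deterministically on them [12]. The controllers below borrow three ideas. Descent by small orthogonal increments is due to Subag [13]. Reading a gradient off a multi-frequency dither is extremum seeking [14]; Scheinker [15] shows, for one such scheme, that the frequency budget grows at least linearly with dimension. The allocation of dither power is the least-squares allocation of linear communication theory [16]. To my knowledge, the sharp converse for all adaptive controllers, the resulting value, and the transitions in $\nu$ are new.

The main result can be pictured as follows. A learner that has measured $m$ independent features of the loss can lower its expected loss by at most $\sqrt m$. To resolve $m$ directions in unit time, it needs frequencies up to about $m$ and an amplitude of about $\lambda^{-1/2}$ in each direction. This costs $m^3/\lambda$. Balancing the two terms gives $m\approx\lambda^{2/5}$ and a gain of $\lambda^{1/5}$.

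For the model of Section 2, Section 3 proves this limit with its constant. Section 4 attains it for a static square exponential loss in dimension $D\gg\lambda^{2/5}$. Section 5 finds the optimal order for time-varying losses. All bounds concern the exact control problem and do not use the approximation in [1].

## 2 A Learning Problem in Many Dimensions

The state $x(t)\in\mathbb R^D$ starts at $0$ and obeys $\dot x=u$. This is the case $f=0$, $g=I$ of [1]; drift is discussed at the end of Section 5. The loss $q$ is a centred Gaussian process with covariance $k(x,x')\rho(t-t')$. The function $\rho$ is positive definite and Hölder continuous, with $\rho(0)=1$. The loss is *static* if $\rho\equiv1$. We assume $k(x,x')=\langle\phi(x),\phi(x')\rangle$ in a Hilbert space $\mathcal H_k$, with

$$\|\phi(x)\|=1,\qquad \|\phi(x)-\phi(x')\|\le|x-x'|. \tag{1}$$

The square exponential $k_{\rm SE}(x,x')=e^{-|x-x'|^2/2}$ satisfies (1).

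At the times $t_n$ of an independent Poisson process of rate $\lambda$, the learner sees $y_n=q(x(t_n),t_n)+\sigma\xi_n$, with independent standard normal $\xi_n$. A *policy* produces an absolutely continuous path, where $x(t)$ depends only on the data before $t$ and on an independent random seed. Its *return* and *control cost* are

$$A=-\mathbb E\int_0^\infty e^{-t}q(x(t),t)\,dt,\qquad B=\frac1{2R}\,\mathbb E\int_0^\infty e^{-t}|\dot x|^2dt .$$

The *optimal gain* $G_D(\lambda)$ is the supremum of $A-B$ over policies with $B<\infty$. It is minus the Bayes-optimal value at the prior. Standing still shows $G_D\ge0$.

The numbers $R,\sigma>0$ are fixed, $\lambda$ is large, and

$$\Lambda=\frac{3R\lambda}{2\pi^2\sigma^2}.$$

The units make the discount horizon $\gamma$, the length scale $\ell$ and the prior standard deviation $\theta$ equal to one. In general units, $\Lambda=3R\lambda\theta^3\gamma^3/(2\pi^2\sigma^2\ell^2)$ and gains are multiplied by $\theta\gamma$. Constants $c,C$, and those hidden in $\lesssim$, never depend on $D$, $\lambda$ or the policy.

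The answer will be expressed through a scalar control problem:

$$\kappa=\sup_{w\ge0}\int_0^\infty e^{-t}\big[\sqrt{m(t)}-w(t)^3\big]dt,\qquad m(t)=\int_0^tw. \tag{2}$$

Let $K$ be the best constant in $\int e^{-t}\sqrt m\le K(\int e^{-t}w^3)^{1/6}$. Rescaling $w$ gives

$$\kappa=\max_{\beta\ge0}\,(K\beta^{1/6}-\beta)=5(K/6)^{6/5}, \tag{3}$$

with unique maximiser $\beta=\kappa/5$.

The choice $w\equiv1$ gives $K^6\ge\pi^3/64$. For an upper bound, put $p(s)=e^s\int_s^\infty e^{-t}t^{-1/2}dt$. Integration by parts gives $\int e^{-s}p=\sqrt\pi/2$ and $\int e^{-s}p^2=4-\pi$. By Cauchy–Schwarz,

$$\Big(\int e^{-t}\sqrt m\Big)^2\le\frac{\sqrt\pi}2\int e^{-t}t^{-1/2}m=\frac{\sqrt\pi}2\int e^{-s}wp .$$

Hölder's inequality for $w\cdot p^{1/3}\cdot p^{2/3}$ then gives $K^6\le\pi^2(4-\pi)/16$. Hence $0.503<\kappa<0.513$.

Three standard facts about centred, separable, bounded Gaussian processes will be used [17].

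- *Sudakov–Fernique:* smaller increment variances give a smaller expected supremum.
- *Dudley:* the expected supremum is at most $C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number in the canonical metric.
- *Borell–TIS:* the supremum exceeds its mean by $r$ with probability at most $e^{-r^2/2v}$, where $v$ is the largest variance.

## 3 A Limit for Every Learning Controller

Fix a policy. Write $\phi_t=\phi(x(t))$ and $\mathcal E_T=\int_0^T|\dot x|^2$, and let $N_T$ count the samples up to time $T$. Then

$$\|\dot\phi_t\|\le|\dot x(t)|,\qquad \int_0^\infty e^{-T}\,\mathbb E\mathcal E_T\,dT=2RB. \tag{4}$$

### 3.1 Return Requires Explained Variance

Let $\mathcal H_\rho$ be the reproducing kernel Hilbert space of $\rho$, and put $\rho_t=\rho(\cdot-t)$. We can write $q(x,t)=\langle\phi(x)\otimes\rho_t,\Omega\rangle$, with white noise $\Omega$ on $\mathcal H_k\otimes\mathcal H_\rho$.

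Each sample location is a function of earlier data, so adaptivity does not change the likelihood. At time $T$, the posterior of $\Omega$ is therefore Gaussian, with some mean $\mu$ and covariance $(I+\mathsf C)^{-1}$, where

$$\mathsf C=\sigma^{-2}\sum_{t_n\le T}\Phi_n\otimes\Phi_n,\qquad\Phi_n=\phi_{t_n}\otimes\rho_{t_n}.$$

Put $\psi(s)=s/(1+s)$. By the law of total variance, $\mathbb E\langle\mu,h\rangle^2=\mathbb E\langle h,\psi(\mathsf C)h\rangle$ for each fixed $h$. For an orthonormal basis $(h_i)$ of $\mathcal H_k$, define the *explained variance*

$$V_T=\sum_i\langle h_i\otimes\rho_T,\psi(\mathsf C)\,h_i\otimes\rho_T\rangle\le\operatorname{tr}\psi(\mathsf C)\le N_T .$$

The posterior mean of $q(x(T),T)$ is $\langle\mu,\phi_T\otimes\rho_T\rangle$. Its square is at most $\sum_i\langle\mu,h_i\otimes\rho_T\rangle^2$, because $\|\phi_T\|=1$. The posterior variance is at most one. So $A$ is well defined, and

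$$A\le\int_0^\infty e^{-T}\sqrt{\mathbb EV_T}\,dT. \tag{5}$$

Completing the square gives $\langle h,\psi(\mathsf C)h\rangle=\min_b\{\|b\|^2+\langle h-b,\mathsf C(h-b)\rangle\}$. Sum this over $h=h_i\otimes\rho_T$, and encode the vectors $b_i$ by $\langle h_i,Z(t)h'\rangle=\langle b_i,h'\otimes\rho_t\rangle$. The result is

$$V_T=\min_Z\Big\{\|Z\|_\rho^2+\sigma^{-2}\sum_{t_n\le T}\big\|\rho(T-t_n)\phi_{t_n}-Z(t_n)\phi_{t_n}\big\|^2\Big\}. \tag{6}$$

Here $Z(t)$ is a Hilbert–Schmidt operator on $\mathcal H_k$, and $\|Z\|_\rho^2$ is the sum of the squared $\mathcal H_\rho$-norms of its matrix entries. Identity (6) holds for each realised path, so test functions $Z$ may depend on the whole path.

### 3.2 Removing the Poisson Clock

Fix $\varepsilon\in(0,1]$ and $T'\ge\varepsilon$, and let $\lambda\ge\varepsilon^{-2}$. Split $[0,T']$ into $\lceil T'\sqrt\lambda\rceil$ equal cells. Their length $d$ lies between $\frac12\lambda^{-1/2}$ and $\lambda^{-1/2}$. Call the sample times *regular* if no cell holds more than $(1+\varepsilon)\lambda d$ of them.

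The Poisson Chernoff bound gives $\mathbb P(\text{irregular})\le2T'\sqrt\lambda\,e^{-\varepsilon^2\sqrt\lambda/6}$. By Cauchy–Schwarz, for $\lambda\ge\lambda_0(\varepsilon)$,

$$\mathbb E[N_{T'};\text{irregular}]\le(1+T')^2. \tag{7}$$

Let $r$ be any Hilbert-valued $H^1$ function. Comparing $r(t)$ with its average over the cell $I\ni t$ gives

$$\|r(t)\|^2\le(1+\varepsilon)d^{-1}\int_I\|r\|^2+(1+1/\varepsilon)\,d\int_I\|\dot r\|^2 .$$

So for regular sample times, simultaneously for all such $r$,

$$\sum_{t_n\le T'}\|r(t_n)\|^2\le(1+\varepsilon)^2\lambda\int_0^{T'}\|r\|^2+\frac4\varepsilon\int_0^{T'}\|\dot r\|^2. \tag{8}$$

### 3.3 Explained Variance Requires Control

Let $T'$ be the first multiple of $\varepsilon$ above $T$, and put

$$\mathsf C'=(1+\varepsilon)^2\lambda\sigma^{-2}\int_0^{T'}\phi_t\otimes\phi_t\,dt .$$

Take $Z(t)=\rho(T-t)\psi(\mathsf C')$ in (6), use $|\rho|\le1$, and apply (8) to $r(t)=(I-\psi(\mathsf C'))\phi_t$. Since $\psi(s)^2+s(1-\psi(s))^2=\psi(s)$, regular sample times give

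$$V_T\le\operatorname{tr}\psi(\mathsf C')+\frac{4}{\varepsilon\sigma^2}\mathcal E_{T'}. \tag{9}$$

Divide time into blocks of length $\varepsilon$. Let $(e_{j,i})_{i\ge0}$ be the orthonormal cosine basis of block $j$, with frequencies $\pi i/\varepsilon$. The operator $\mathsf C'$ has the same nonzero eigenvalues as the corresponding Gram operator on $L^2[0,T']$. In the cosine basis, the latter has diagonal entries

$$s_{j,i}=(1+\varepsilon)^2\lambda\sigma^{-2}\Big\|\int e_{j,i}(t)\phi_t\,dt\Big\|^2 .$$

Because $\psi$ is concave, Jensen's inequality gives $\operatorname{tr}\psi(\mathsf C')\le\sum_{j,i}\psi(s_{j,i})$.

Let $c_j$ be the time average of $|\dot x|^2/2R$ over block $j$, and put $\Lambda'=(1+\varepsilon)^2\Lambda$. Parseval's identity for $\dot\phi$ and (4) give

$$Q_j:=\sum_{i\ge1}i^2s_{j,i}\le\tfrac43\Lambda'\varepsilon^3c_j .$$

For all $a,s\ge0$ we have $\psi(s)\le(1-a)_+^2+a^2s$. Taking $a=i/M$, for any real $M>0$,

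$$\sum_{i\ge1}\psi(s_{j,i})\le\frac M3+\frac{Q_j}{M^2}. \tag{10}$$

The infimum of the right side is $(3Q_j/4)^{1/3}\le\varepsilon(\Lambda'c_j)^{1/3}$. The term $i=0$ adds at most one per block.

Set $w(t)=(\Lambda'\,\mathbb Ec_j)^{1/3}$ on block $j$, and $m(t)=\int_0^tw$. Then $\int e^{-t}w^3\le e^\varepsilon\Lambda'B$. Equations (7), (9), (10) and Jensen's inequality yield

$$\mathbb EV_T\le m(T+\varepsilon)+C_\varepsilon\big[(1+T)^2+\mathbb E\mathcal E_{T+\varepsilon}\big].$$

Insert this into (5), and use (4) and the definition of $K$:

$$A\le e^{2\varepsilon}K(\Lambda B)^{1/6}+C_\varepsilon\sqrt{1+B}. \tag{11}$$

With $\beta=B/\Lambda^{1/5}$, it follows that

$$\frac{A-B}{\Lambda^{1/5}}\le e^{2\varepsilon}K\beta^{1/6}-(1-\varepsilon)\beta+\frac{C'_\varepsilon}{\Lambda^{1/5}}. \tag{12}$$

The constants depend only on $\varepsilon,R,\sigma$. Maximising over $\beta$, and letting first $\lambda\to\infty$ and then $\varepsilon\to0$, proves the converse.

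**Theorem 1.** *As $\lambda\to\infty$,*

$$G_D(\lambda)\le(\kappa+o(1))\,\Lambda^{1/5},$$

*uniformly over all dimensions $D$, all kernels $k$ satisfying (1), and all $\rho$ allowed in Section 2.*

Inequality (11) is the trade-off behind this bound: to leading order, return grows at most as the sixth root of control effort. The proof also suggests how to spend that effort. The termwise bound used in (10) is an equality exactly when $s_i=(M/i-1)_+$.

## 4 Attaining the Limit

In this section $k=k_{\rm SE}$, the loss is static, and $D/\lambda^{2/5}\to\infty$. The difficulty is that (5) is only tight if nearly everything learned so far can be exploited at a single state.

### 4.1 The Controller

Fix a function $w$ that is continuous and positive on some $[0,T_0]$ and zero afterwards, and let $m(t)=\int_0^t w$. Such functions approach the supremum in (2), since that functional is continuous on the nonnegative cone of $L^3(e^{-t}dt)$.

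Fix $\eta>0$ and an integer $J$. Put $\Delta=T_0/J$ and

$$m_j=\eta+m(j\Delta),\quad d_j=m_j-m_{j-1},\quad\delta_j^2=\log\frac{m_j}{m_{j-1}},\quad M_j=\lceil2\Lambda^{2/5}d_j\rceil .$$

Take $J$ so large that $\zeta=\max_jd_j/\eta<1/2$. Until the last step, $w,\eta,J$ stay fixed as $\lambda\to\infty$.

Reserve disjoint groups of $M_1,\dots,M_J$ coordinates. This is possible because $\sum M_j=O(\lambda^{2/5})$. Let $\tau=\lambda^{-1/10}$, $L=\Delta-3\tau$ and $x_0=0$. Period $j$ lasts for time $\Delta$. Write $M=M_j$ and, for $1\le i\le M$,

$$s_i=\frac Mi-1,\qquad e_i(t)=\sqrt{2/L}\,\cos\frac{\pi it}L,\qquad z_i(t)=\sigma\sqrt{s_i/\lambda}\;e_i(t).$$

The vector $z(t)$ lives in the $j$-th group of coordinates. The period has four phases.

1. Rest at $x_{j-1}$ for time $\tau$. From these samples form $\hat Q=(\lambda\tau)^{-1}\sum y_n$.
2. Move straight to $x_{j-1}+z(0)$ in time $\tau$.
3. Follow $x_{j-1}+z(t)$ for $0\le t\le L$. With sample times measured from the start of this phase, form
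$$U_i=\frac1{\sigma\sqrt\lambda}\sum_n(y_n-\hat Q)e_i(t_n),\qquad\hat p_i=\frac{\sqrt{s_i}}{1+s_i}U_i .$$
4. Move straight to $x_j=x_{j-1}-\delta_j\hat p/|\hat p|$ in time $\tau$. If $\hat p=0$, use a fixed unit vector of the group.

After time $T_0$, stay at $x_J$.

The path remains in a ball of bounded radius in $O(\lambda^{2/5})$ dimensions. By Sudakov–Fernique and Borell–TIS, $\mathbb E\sup q^2=O(\lambda^{2/5})$ over that ball. So phases 1, 2 and 4 contribute only $O(\tau\lambda^{1/5}+1/\tau)=o(\lambda^{1/5})$ to return and cost.

Since $\sum i^2s_i\le M^3/6$, the undiscounted control cost of phase 3 is at most

$$\frac{\pi^2\sigma^2M^3}{12R\lambda L^2}=\frac{M^3}{8\Lambda L^2}=(1+o(1))\,\Lambda^{1/5}\Delta\,(d_j/\Delta)^3. \tag{13}$$

The dither is also small: $\sup_t|z(t)|^2=O(\lambda^{-3/5}\log\lambda)$.

### 4.2 One Period

Let $\mathcal X$ be the span of the first $j-1$ groups. For $y\in\mathcal X$ and $z$ in group $j$, consider the field $e^{|z|^2/2}q(y+z)-q(y)$. It is uncorrelated with $q|_{\mathcal X}$ and has covariance $k(y,y')(e^{\langle z,z'\rangle}-1)$.

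The history before period $j$ depends on $q$ only through $q|_{\mathcal X}$. With $Q=q(x_{j-1})$, we can therefore write

$$q(x_{j-1}+z)=e^{-|z|^2/2}\big[Q+\langle p,z\rangle+r(z)\big]. \tag{14}$$

Here $p\sim\mathcal N(0,I_M)$, and $r$ is a centred Gaussian field with covariance $e^{\langle z,z'\rangle}-1-\langle z,z'\rangle$. They are independent of each other, and jointly independent of $q|_{\mathcal X}$ and that history. In particular, the expected loss during phase 3 is $(1+o(1))\mathbb EQ$.

*The measurements.* In phase 3, $y_n-\hat Q=h(t_n)+\sigma\xi_n$, where

$$h(t)=(Q-\hat Q)+\langle p,z(t)\rangle+h_2(t).$$

Because $\mathbb EQ^2=O(\lambda^{2/5})$, we have

$$\mathbb E(Q-\hat Q)^2=\frac{\mathbb EQ^2+\sigma^2}{\lambda\tau}\to0,\qquad \mathbb Eh_2(t)^2\lesssim|z(t)|^4(1+\mathbb EQ^2)=O(\lambda^{-4/5}\log^2\lambda).$$

Thus $\sup_t\mathbb Eh(t)^2\to0$.

The function $h$ is independent of the sample times of phase 3. Replacing $\sum_nh(t_n)e_i(t_n)$ by $\lambda\int he_i$ therefore changes $U$ by a vector of mean square $\sigma^{-2}\mathbb E\int h^2\sum_ie_i^2=o(M)$. The constant $Q-\hat Q$ is orthogonal to every $e_i$. By Bessel's inequality, $h_2$ contributes a vector of mean square $O(\lambda^{1/5}\log^2\lambda)=o(M)$. Hence

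$$U_i=\sqrt{s_i}\,p_i+\Xi_i+\mathrm{err}_i,\qquad\mathbb E|\mathrm{err}|^2=o(M),$$

where $\Xi_i=\lambda^{-1/2}\sum_n\xi_ne_i(t_n)$ has mean zero and variance one, and $\Xi$ is independent of $p$.

*The direction.* The weights $\sqrt{s_i}/(1+s_i)$ are at most $1/2$, and $\sum_i\psi(s_i)=(M-1)/2$. So $\mathbb E|\hat p|^2=M/2+o(M)$. Moreover,

$$\langle p,\hat p\rangle=\sum_i\psi(s_i)p_i^2+\sum_i\frac{\sqrt{s_i}}{1+s_i}p_i\Xi_i+O(|p|\,|\mathrm{err}|).$$

Both sums have variance $O(M)$, so $\langle p,\hat p\rangle/M\to1/2$ in probability.

For fixed $\varepsilon\in(0,1)$, let $H$ be the event $\langle p,\hat p\rangle\ge(1-\varepsilon)M/2$. Hölder's inequality gives

$$\mathbb E\big[\mathbf 1_H/|\hat p|\big]\ge\mathbb P(H)^{3/2}\big(\mathbb E|\hat p|^2\big)^{-1/2}.$$

On the complement of $H$, use $\mathbb E[|p|\mathbf 1_{H^c}]=o(\sqrt M)$. Since $\varepsilon$ is arbitrary,

$$\mathbb E\langle p,\hat p/|\hat p|\rangle\ge(1-o(1))\sqrt{M/2}. \tag{15}$$

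*The remainder.* On the sphere $|z|=\delta_j$, convexity of $e^s-1-s$ gives

$$\mathbb E(r(z)-r(z'))^2\le(e^{\delta_j^2}-1)|z-z'|^2\le\zeta|z-z'|^2 .$$

By Sudakov–Fernique,

$$\mathbb E\sup_{|z|=\delta_j}r(z)\le\delta_j\sqrt{\zeta M}. \tag{16}$$

This bound covers any dependence of the step on $r$.

### 4.3 Adding Up the Periods

Let $Y_j=\liminf_{\lambda\to\infty}\big(-\mathbb Eq(x_j)/\Lambda^{1/5}\big)$, so that $Y_0=0$. Equations (14)–(16) give

$$Y_j\ge e^{-\delta_j^2/2}\Big[Y_{j-1}+(1-\sqrt{2\zeta})\,\delta_j\sqrt{d_j}\Big].$$

The step lengths were chosen so that $e^{-\delta_j^2}=m_{j-1}/m_j$. They also satisfy $m_{j-1}\delta_j^2\ge d_j/(1+\zeta)$. With $c_\zeta=(1-\sqrt{2\zeta})/\sqrt{1+\zeta}$, the recursion telescopes:

$$\sqrt{m_j}\,Y_j\ge\sqrt{m_{j-1}}\,Y_{j-1}+c_\zeta d_j,\qquad\text{so}\qquad Y_j\ge\frac{c_\zeta\,m(j\Delta)}{\sqrt{\eta+m(j\Delta)}} .$$

Combine this with (13), and let $J\to\infty$ and then $\eta\to0$. The Riemann sums converge, and

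$$\liminf_{\lambda\to\infty} G_D(\lambda)/\Lambda^{1/5}\ge\int_0^\infty e^{-t}(\sqrt m-w^3)\,dt .$$

The supremum over $w$ matches Theorem 1.

Finally, take any policies whose gain is $(\kappa+o(1))\Lambda^{1/5}$. By (12), their $\beta$ stays bounded, and each of its limit points is a maximiser in (3). So $\beta\to\kappa/5$ and $A/\Lambda^{1/5}\to6\kappa/5$. This proves the central result.

**Theorem 2.** *Let the loss be static with kernel $k_{\rm SE}$. If $\lambda\to\infty$ and $D/\lambda^{2/5}\to\infty$, then*

$$G_D(\lambda)=(\kappa+o(1))\Big(\frac{3R\lambda}{2\pi^2\sigma^2}\Big)^{1/5}.$$

*Every family of policies attaining this leading term has $B/A\to1/6$.*

In this regime, one scalar state suffices to compute the leading term of the value: the explained variance $m$ of problem (2). Exploitation earns $\sqrt m$, and exploration costs $\dot m^3$. Doubling the gain takes 32 times the sampling rate. The controller that attains the limit inverts no Gram matrix. Its position dither has a $1/f$ power spectrum, lowered by a constant and cut off at zero.

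## 5 Losses That Change Over Time

Now let $\rho$ be a Matérn correlation with smoothness $\nu>0$ and any fixed time scale, or a square exponential ($\nu=\infty$). Constants may depend on $\rho$.

We use the following standard properties [18]. In all cases $\rho>0$. For finite $\nu$, the spectral density is comparable to $(1+\omega^2)^{-\nu-1/2}$, so $\mathcal H_\rho=H^{\nu+1/2}(\mathbb R)$ with equivalent norms. For $\nu<1$, the Bessel function form of $\rho$ shows that $\rho'(t)=O(t^{2\nu-1})$ near zero, and that $\rho$ and $\rho'$ decay exponentially. Define

$$\alpha(\nu)=\begin{cases}0,&\nu\le1/2,\\[2pt] \dfrac{2\nu-1}{2\nu+1},&1/2\le\nu\le3/4,\\[6pt] 1/5,&\nu\ge3/4.\end{cases}$$

### 5.1 Rough Losses Mask the Dither

For $\nu\ge3/4$, Theorem 1 gives $G_D\lesssim\lambda^\alpha$. Suppose $\nu<3/4$, and fix $T$. Put $P_t=\phi_t\otimes\phi_t$ on $[0,T]$, and extend it by constants to $\mathbb R$. Then $P_t\phi_t=\phi_t$ on $[0,T]$. In Hilbert–Schmidt norm, $\|\dot P_t\|\le2|\dot x|$ and $\|P_t-P_T\|^2\le4|T-t|\,\mathcal E_T$.

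Because $\int_0^\infty t\rho'(t)^2dt<\infty$, the function

$$F(t)=\rho(T-t)(P_t-P_T)\qquad\text{satisfies}\qquad\|F\|_{H^1}^2\lesssim1+\mathcal E_T .$$

Split $F=F_{\rm lo}+F_{\rm hi}$ by a sharp Fourier cutoff at frequency $W=\lambda^{1/(2\nu+1)}$. Take $Z(t)=\rho(T-t)P_T+F_{\rm lo}(t)$ in (6). Then

$$\|Z\|_\rho^2\lesssim1+W^{(2\nu-1)_+}\|F\|_{H^1}^2=1+\lambda^\alpha\|F\|_{H^1}^2 .$$

The residual in (6) is $F_{\rm hi}(t_n)\phi_{t_n}$. Use (8) with $\varepsilon=1$ and $T'=T+1$. For regular sample times, the sum of squared residuals is at most

$$C(\lambda W^{-2}+1)\|F\|_{H^1}^2\lesssim\lambda^\alpha\|F\|_{H^1}^2 .$$

Together with (7), this gives $\mathbb EV_T\lesssim\lambda^\alpha(1+\mathbb E\mathcal E_T)+(1+T)^2$. By (4) and (5),

$$A-B\le C\sqrt{\lambda^\alpha(1+B)}-B\lesssim\lambda^\alpha. \tag{17}$$

### 5.2 One Step Attains the Order

Let $k=k_{\rm SE}$, $\nu>1/2$ and $b=\min(2\nu+1,5/2)$. The argument also covers static losses, with $b=5/2$. Take an integer $1\le M\le\min(D/2,\lambda^{1/b})$, and put $a=c_0M^{b/2-2}$ for a small constant $c_0\le1$. Define the curve

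$$z(t)=\frac a{\sqrt M}\big(\cos\omega_it,\ \sin\omega_it\big)_{i=1}^M,\qquad\omega_i=2\pi(M+i).$$

Then $|z|=a$ and $|\dot z|\le4\pi Ma$. Also $\langle z(s),z(t)\rangle=a^2\mathcal A(s-t)$, where $\mathcal A(t)=M^{-1}\sum_i\cos\omega_it$ and $\int_{-1}^1\mathcal A^2=1/M$.

Fix a smooth nonzero window $0\le\chi\le1$ supported in $(1,2)$. The controller moves straight to $z(1)$ during $[0,1]$, follows $z$ during $[1,2]$, and returns straight to $0$ during $[2,3]$. Writing $\mathcal T$ for the sample times, it computes

$$Y=\lambda^{-1}\sum_n\chi(t_n)\,y_n\,z(t_n),\qquad v^2=\mathbb E\big[|Y|^2\,\big|\,\mathcal T\big],\qquad X=-Y/v,$$

with $X=0$ if $v=0$. It moves straight to $X$ during $[3,4]$ and stays there. Its cost is $B\lesssim1+a^2M^2$. Its expected loss before time $3$ is zero, since the path is deterministic until then.

*The size of $v$.* The second moment formula for Poisson sums gives

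$$\mathbb Ev^2=\frac{a^2(1+\sigma^2)}\lambda\int\chi^2+a^2e^{-a^2}\iint\chi(s)\chi(t)\,\big(\rho\,\mathcal A\,e^{a^2\mathcal A}\big)(s-t)\,ds\,dt .$$

Replacing $e^{a^2\mathcal A}$ by $1$ changes this by at most $2a^4/M$. If $S$ is the spectral probability measure of $\rho$, then

$$\iint\chi(s)\chi(t)\rho(s-t)\cos\omega_i(s-t)\,ds\,dt=\int|\hat\chi(\omega_i-\omega)|^2S(d\omega)\lesssim M^{-b}.$$

For $|\omega|\le\omega_i/2$ this uses the rapid decay of $\hat\chi$. Elsewhere it uses that the density of $S$ is $O(M^{-b})$. Since $1/\lambda\le M^{-b}$ and $a^2/M\le M^{b-5}\le M^{-b}$,

$$\mathbb Ev^2\lesssim a^2M^{-b}. \tag{18}$$

*The loss after time 3.* Condition on $\mathcal T$ with $v>0$. Fix $t$, and let $X'=sX$ with $s\in[0,1]$. Then $(q,X')$ is jointly centred Gaussian, and the covariance $\Gamma$ of $X'$ has trace at most one. With $z_n=z(t_n)$,

$$\mathbf c(x):=\mathbb E[q(x,t)X'\mid\mathcal T]=-\frac s{\lambda v}\sum_n\chi(t_n)\rho(t-t_n)\,k(x,z_n)\,z_n .$$

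The conditional mean of $q(x,t)$ given $X'$ is $\mathbf c(x)^{\intercal}\Gamma^+X'$, and $\mathbf c(x)$ lies in the range of $\Gamma$. Gaussian integration by parts therefore gives

$$\mathbb E[q(X',t)\mid\mathcal T]=\mathbb E[\operatorname{div}\mathbf c(X')\mid\mathcal T].$$

For $|z|=a\le1$, a Gaussian integral shows

$$\mathbb E\big[\langle z,\nabla_xk(X',z)\rangle\mid\mathcal T\big]=\frac{z^{\intercal}(I+\Gamma)^{-1}z}{\sqrt{\det(I+\Gamma)}}\;e^{-z^{\intercal}(I+\Gamma)^{-1}z/2}\ge\frac{a^2}{2e}.$$

As $\rho>0$, it follows that

$$-\mathbb E[q(sX,t)\mid\mathcal T]\ge\frac{sa^2}{2e\lambda v}\sum_n\chi(t_n)\rho(t-t_n)\ge0 .$$

For large $\lambda$, with probability at least $1/2$, both $v^2\le4\mathbb Ev^2$ and $\lambda^{-1}\sum\chi(t_n)\ge\frac12\int\chi$. Integrating over $t\in[4,5]$ and using (18) gives $A\ge c\,aM^{b/2}=c\,c_0M^{b-2}$. The cost is $B\le C(1+c_0^2M^{b-2})$. Neither $c$ nor $C$ depends on $c_0$, so a small enough $c_0$ yields

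$$G_D(\lambda)\ge c'M^{b-2}-C. \tag{19}$$

Choose $M=\lfloor\lambda^{1/b}\rfloor\le\sqrt\lambda$, and note that $1-2/b=\alpha$. For $\nu\le1/2$, the bound $G_D\ge0$ suffices. We have shown the following.

**Theorem 3.** *Let $k=k_{\rm SE}$, and let $\rho$ be Matérn with smoothness $\nu$, or square exponential. There are $c,C>0$ such that, for all large $\lambda$ and all $D\ge2\sqrt\lambda$,*

$$c\,\lambda^{\alpha(\nu)}\le1+G_D(\lambda)\le C\,\lambda^{\alpha(\nu)}.$$

*The upper bound holds for every $D$ and every $k$ satisfying (1).*

The case $\nu=1/2$ is the continuous-time form of the Markov model in [6]. There, no increase in sampling rate or dimension makes the gain unbounded. The second transition, at $\nu=3/4$, is where the fluctuations of the loss at the dither frequency $\lambda^{2/5}$ fall below the measurement noise.

### Digression: Dimension, Basis Functions and Drift

*Dimension.* By (1) and Dudley's bound, $\mathbb E\sup_{|x|\le r}|q(x,t)|\lesssim\sqrt{D\log(2+r)}$. Borell–TIS and a sum over dyadic shells show that $Z_t=\sup_x|q(x,t)|/\sqrt{1+|x|}$ has $\mathbb EZ_t^2\lesssim D$. Integration by parts and Cauchy–Schwarz give

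$$\int e^{-t}|x|^2\le4\int e^{-t}|\dot x|^2 \tag{20}$$

on every interval $[0,T]$. Even a controller that knows $q$ therefore gains at most $\mathbb E\sup_x(|q(x,0)|-|x|^2/8R)$. The region $|x|\le D$ contributes $O(\sqrt{D\log2D})$. Outside it, $|q|\le Z_0\sqrt{2/D}\,|x|$, so the contribution is $O(\mathbb EZ_0^2/D)=O(1)$. Combining this with Theorem 1 and (19) gives the dependence on dimension.

**Proposition 4.** *Let $k=k_{\rm SE}$, and let the loss be static or have $\nu\ge3/4$. For all $D$ and all large $\lambda$,*

$$c\min\big(\lambda^{1/5},\sqrt D\big)-C\le G_D(\lambda)\le C\min\big(\lambda^{1/5},\sqrt{D\log2D}\big).$$

In particular, the exponent $2/5$ in the hypothesis of Theorem 2 cannot be lowered.

*Basis functions.* Suppose the projection of [1] uses $N$ spatially isotropic radial basis functions with fixed centres $x_a$. Its control is a linear combination of the vectors $x_a-x$, so the path stays in the span of the centres. Its gain is then $O(\sqrt{N\log2N})$ for any locally bounded choice of weights. In the setting of Theorem 2, it needs $N\gtrsim\lambda^{2/5}/\log\lambda$ to earn a fixed fraction of the optimum.

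*Drift.* Let $\dot x=f+u$, with $f$ independent of the loss and of the sampling. Let its components be independent centred Gaussian processes with a fixed isotropic square exponential correlation and variance $\theta_f^2/D$, so that its typical speed is bounded. Assume the controller can read the drift at its current state. In principle, exact observation of $x-\int u$ provides this. The controller can then follow the paths constructed above. For the upper bounds, reveal all of $f$ and treat it as part of the seed.

Only the control cost changes. The dyadic argument, applied to $\langle f(x,t),e\rangle$ over unit vectors $e$, gives $|f(x,t)|^2\le Z'_t(1+|x|)$ with $\mathbb E(Z'_t)^2\le C$. By Young's inequality and (20), the new cost lies between $(1-\varepsilon)B-C_\varepsilon$ and $(1+\varepsilon)B+C_\varepsilon$, for every $\varepsilon>0$. So the gain asymptotics of Theorems 1 and 2 are unchanged, and Theorem 3 holds up to additive constants.

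## 6 Conclusion

For fully actuated systems with a static square exponential loss, fast sampling and sufficiently many dimensions, the Bayes-optimal value in Hennig's model has an exact leading term. No higher-order treatment of the belief dynamics can improve on it, and a simple dithering controller attains it. Every learner that attains it spends, in the limit, one sixth of its return on control.

These results concern the value at the prior, and they depend on full actuation and isotropy. Three questions remain open here: the exact constant for time-varying losses, the value when $D$ is proportional to $\lambda^{2/5}$, and the logarithmic gap in Proposition 4.
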